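# The Exact Order of Information Loss under Partial Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that keeps the margins of a two-way table and a few joint counters loses information about its records. Cao et al. (2026) bound this loss, the reverse Le Cam deficiency, from both sides. Their upper bound tends to one whenever an unstored cycle remains, even if the loss is zero. We determine the order of the loss. For two laws, it is a large-deviation factor times the weight of a single unstored cycle. The formula holds for every pair of laws up to the minimum record count, with constants depending only on the number of cells, the size, and the power. It holds at every record count if the constants may depend on a likelihood-ratio bound. Cell probabilities may be arbitrarily small. For larger families we obtain two bounds that vanish together and that match for each fixed finite family.

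## 1. Introduction

Paired records are often reduced to two histograms and some joint counters before a test is run. The designer must know what this reduction costs. Which unstored cycles cause the loss, and how large is it?

Theorem 1 of Cao et al. (2026) identifies the storage sets that lose nothing at any record count. For other sets, it places the deficiency $\epsilon_{S,t}$ between certificates $L_{S,t}$ and $U_{S,t}$. The lower certificate is an unevaluated sum over all tables. The upper certificate is the probability that some record hits a feedback-edge set. It ignores likelihood ratios and increases with the record count $t$.

We replace this sandwich by a formula. For two laws,

$$
\epsilon_{S,t}\asymp\frac{e^{-tI_S}}{\sqrt{1+tI_S}}\;\max_C\;p_C\,d_C\,\frac{\Lambda(d_C)}{\Lambda(1)} .
$$

Here $C$ ranges over unstored cycles of length at most $2t$, and $I_S$ is the value of a convex program. The factor $p_C$ measures how often the table can move along $C$. The factor $d_C$ measures how far this moves the log-likelihood ratio. The concentration function $\Lambda$ measures how often the move crosses a threshold.

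There are three contributions.

1. **Matching bounds.** We prove the formula uniformly over rare cells, lattice and nonlattice likelihood ratios, and large deviations. We also bound the loss for composite families.
2. **Design and decision.** Approximate storage reduces to hitting cycles above a weight threshold. A randomized test decides whether the minimum record count is preserved, where the earlier condition was only sufficient.
3. **Separations.** Two instances with the same support, null law, and cycle contrast have losses that differ by a factor of order $\sqrt t$.

## 2. Related Work

**Comparison of experiments.** Deficiency is due to Le Cam (1964). Torgersen (1970) reduced it to testing problems for two laws, so $L_{S,t}$ is exact in that case. Our task is to evaluate it. Akdemir (2025) bounds deficiency by a uniform error in the log-likelihood ratio. Shvets (2026) computes leading coefficients for shuffled histograms and shows that a family can lose more than any of its pairs. Those results concern different statistics and fixed-model limits.

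**Inference from margins.** The storage model comes from Cao et al. (2026), the closest earlier work. For margins alone, the exponent $I_S$ and the tilt in Step 2 are familiar from zero-rate multiterminal testing (Amari and Han 1989; Watanabe 2018). The square-root prefactor is of the kind found by Bahadur and Rao (1960). These works study testing errors. Deficiency is a difference of errors and can be much smaller.

**Cycles and counting.** Cycle moves on tables are classical (Diaconis and Sturmfels 1998). Our exchange of a cycle between two tables resembles the matching encoding of Jerrum and Sinclair (1989). Our box count is a Littlewood–Offord quantity (Erdős 1945). Part 5 below is a direct application of the permanent algorithm of Jerrum, Sinclair, and Vigoda (2004).

## 3. Problem Formulation and the Cycle Formula

**Observation model.** The $m$ cells of the table form the edge set $E$ of a bipartite graph $G$. Records are i.i.d. from one of the strictly positive laws indexed by $\Theta=\Theta_0\cup\Theta_1$. A *table* is a vector $n\in\mathbb Z_+^E$ with total $t$. For $S\subseteq E$, the stored statistic $A_Sn$ lists both margins and the counts in $S$. Its level sets are the *fibers*.

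For a law $P$, write $P_e$, $P(n)$, and $P(z)$ for the probabilities of a cell, a table, and a fiber. The deficiency is

$$
\epsilon_{S,t}=\inf_{\mathsf T}\,\sup_P\,\frac12\sum_n\Big|\sum_zP(z)\mathsf T(n\mid z)-P(n)\Big|,
$$

where $\mathsf T$ is a Markov kernel and $P$ ranges over the family.

Fix $0<\alpha<\beta<1$. Let $\Pi_{S,t}$ be the maximin power of stored tests of $\Theta_0$ against $\Theta_1$ at size $\alpha$. Let $K_S$ be the least $t$ with $\Pi_{S,t}\ge\beta$, and put $t_\star=K_E$. Counters have nonnegative additive costs.

**Pair quantities.** For an ordered pair $(P,Q)$ in the family, put $\ell_e=\log(Q_e/P_e)$, $L(n)=\langle\ell,n\rangle$, and $s_e=\sqrt{1+tP_e}$. Define

$$
\Lambda(d)=\sup_xP(|L-x|\le d),\qquad
I_S=\min_{A_SP'=A_SQ'}\max\{\mathrm{KL}(P'\|P),\mathrm{KL}(Q'\|Q)\},
$$

where $P',Q'$ are laws on $E$. Put $J=tI_S$ and $h=e^{-J}/\sqrt{1+J}$.

**Cycle weights.** A cycle $C$ splits into alternating halves $C^+$ and $C^-$. Put $\chi_C=\mathbf 1_{C^+}-\mathbf 1_{C^-}$, and name the halves so that $\gamma_C=\langle\ell,\chi_C\rangle\ge0$. The cycle is *visible* to the pair if $\gamma_C>0$. Let $\pi_P(F)=\prod_{e\in F}\min\{1,tP_e\}$, and set

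$$
a_\pm=\pi_P(C^\pm),\qquad b_\pm=\pi_Q(C^\pm),\qquad \sigma_C=\min_{e\in C}s_e,
$$

$$
p_C=\frac{a_-b_+}{\max\{a_+,a_-,b_+,b_-\}},\qquad d_C=\min\{1,\sigma_C\gamma_C\},\qquad \psi(C)=p_Cd_C\frac{\Lambda(d_C)}{\Lambda(1)}.
$$

These weights do not depend on $S$. The two certificates are

$$
\Psi_{S,t}=\sup_{(P,Q)}h\max_C\psi(C),\qquad \Phi_{S,t}=\sup_{(P,Q)}h\max_Cp_Cd_C .
$$

The maxima run over cycles of $G-S$ with $|C|\le2t$. An empty maximum is zero.

**Regimes.** The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide positive constants that depend only on the quantities listed below.

- **Regime A.** The family is arbitrary, and every pair satisfies $(\sum_e\sqrt{P_eQ_e})^t\ge\rho>0$. Constants depend on $m$ and $\rho$.
- **Regime B.** The record count is arbitrary, the family is finite, and every pair satisfies $\|\ell\|_\infty\le B$. Constants depend on $m$, $B$, and $|\Theta|$.

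Every finite family lies in Regime B for some $B$.

**Theorem 1 (Exact order of linkage loss).**

1. **Exact branch.** For every family and every $t$, we have $\epsilon_{S,t}=0$ if and only if no cycle of $G-S$ with length at most $2t$ is visible to a pair.

2. **Two-law branch.** For two laws in either regime,
$$\epsilon_{S,t}\asymp\Psi_{S,t}.$$
For any single null and single alternative with $t_\star<\infty$, this holds at all $t\le t_\star$ with constants depending only on $m,\alpha,\beta$.

3. **Family branch.** In either regime,
$$\Psi_{S,t}\lesssim\epsilon_{S,t}\lesssim\Phi_{S,t}.$$
In Regime A, also $\Phi_{S,t}^2\lesssim\Psi_{S,t}$. For a fixed finite family, let $I_*$ be the least $I_S$ among pairs with a visible cycle in $G-S$. Whenever $\epsilon_{S,t}>0$, it has order $e^{-tI_*}/\sqrt{1+tI_*}$, with constants depending on the family.

4. **Approximate dual compiler.** Consider two laws in Regime A. Let $b(\eta)$ be the least cost of a set with $\epsilon_{S,t}\le\eta$. Let $H(\eta)$ be the least cost of a set meeting every cycle of $G$ with $|C|\le2t$ and $\psi(C)>\eta$. There is $K=K(m,\rho)$ such that
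$$H(K\eta)\le b(\eta)\le H(\eta/K)\qquad\text{for all }\eta\ge0.$$

5. **Integer compilation.** Suppose that finitely many rational laws, rational $\alpha,\beta$, and a finite $t_\star$ are given. Assume $g=|\Pi_{S,t_\star}-\beta|>0$. A randomized algorithm decides whether $K_S=t_\star$. With probability at least $1-\delta$, it is correct and takes time polynomial in the input length, $t_\star$, $1/\alpha$, $1/g$, and $\log(1/\delta)$.

### Proof

We use the following theorem of Torgersen (1970). For two laws,

$$
\epsilon_{S,t}=\sup_{c>0}\frac{\sum_n[Q(n)-cP(n)]_+-\sum_z[Q(z)-cP(z)]_+}{1+c}.
$$

Write $c=e^x$, $\bar Q=Q/(1+c)$, and $\bar P=cP/(1+c)$. The identity $u-(u-v)_+=\min\{u,v\}$ turns this into

$$
\epsilon_{S,t}=\sup_x\sum_z\Delta_z(x),\qquad
\Delta_z(x)=\min\Big\{\sum_{n\in z}[\bar Q(n)-\bar P(n)]_+,\ \sum_{n\in z}[\bar P(n)-\bar Q(n)]_+\Big\}. \tag{1}
$$

**Step 1. Cycle decomposition and Part 1.** Let $v\in\ker A_S$. Direct its positive cells from row to column and its negative cells the other way. This gives a nonnegative circulation. Repeatedly subtract the largest possible multiple of a directed cycle. Each subtraction empties a cell.

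Thus $v$ is a positive combination of at most $m$ vectors $\pm\chi_C$, each supported in $G-S$ and agreeing in sign with $v$. The coefficients are integers if $v$ is integral.

If $v=n-n'$ for two tables in one fiber, then half of each such cycle is occupied in $n$. Hence $|C|\le2t$. If no such cycle is visible, all likelihood ratios are constant on fibers, and the statistic is sufficient.

Conversely, let $C$ be visible with $|C|\le2t$. Pad $\mathbf 1_{C^+}$ and $\mathbf 1_{C^-}$ with the same records. The resulting tables share a fiber and have different values of $L$. Any $x$ strictly between these values makes the sum in (1) positive. A family loses at least as much as each of its pairs, so Part 1 follows.

In Steps 2–6 we fix a pair $(P,Q)$ in either regime, and $\epsilon$ denotes its deficiency.

**Step 2. A tilt that is constant on fibers.** Let $o$ maximize $P_eQ_e$. Both regimes give $P_o,Q_o\gtrsim1$ and $1+tQ_e\asymp s_e^2$. In Regime A, the latter follows from

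$$
t\sum_e\big(\sqrt{P_e}-\sqrt{Q_e}\big)^2\le2\log(1/\rho). \tag{2}
$$

We construct laws $P',Q'$, a vector $w$ in the row span of $A_S$, and $\tau\in(0,1)$. With $W(n)=\langle w,n\rangle$, they will satisfy

$$
P(n)=e^{-J-\tau W(n)}P'(n),\qquad Q(n)=e^{-J+(1-\tau)W(n)}Q'(n), \tag{3}
$$

$$
\begin{gathered}
\langle w,P'\rangle=\langle w,Q'\rangle=0,\qquad \|w\|_\infty\lesssim1,\qquad \kappa:=\min\{\tau,1-\tau\}\gtrsim1,\\
P'_e\asymp P_e,\qquad Q'_e\asymp Q_e,\qquad J\asymp\sum_etP_e(w_e-w_o)^2 .
\end{gathered}\tag{4}
$$

Put $\ell'=\log(Q'/P')$. Then (3) gives $\ell=w+\ell'$, so $\gamma_C=\langle\ell',\chi_C\rangle$ for cycles of $G-S$.

In Regime A, the feasible choice $P'=Q'\propto\sqrt{PQ}$ shows that $J\le2\log(1/\rho)$. Thus $h\asymp1$, and we may replace $J$ by zero. Having done so, take $P'=P$, $Q'=Q$, $w=0$, and $\tau=1/2$. Use this trivial tilt also in Regime B when $I_S=0$.

Otherwise, take a saddle point of $(1-\tau)\mathrm{KL}(P'\|P)+\tau\mathrm{KL}(Q'\|Q)$ over $A_SP'=A_SQ'$ and $\tau\in[0,1]$. Its value is $I_S>0$. At $\tau\in\{0,1\}$ the minimum is zero, so $\tau$ is interior and both divergences equal $I_S$. Both laws are positive, since $u\log u$ has slope $-\infty$ at zero.

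The row span contains the constants. The Lagrange conditions therefore give a centered $w$ in this span with

$$
\log(P'/P)=I_S+\tau w,\qquad \log(Q'/Q)=I_S-(1-\tau)w .
$$

This proves (3).

By Step 1, every cell with $P'_e\ne Q'_e$ lies on a cycle whose signs agree with $Q'-P'$. On that cycle, $\sum_{e\in C}|\ell'_e|=\gamma_C\le mB$. Hence $\ell'$ and $w$ are bounded. Also $I_S\le B$, so all four laws are comparable cell by cell.

Normalization gives $e^{I_S}=\mathbb E_{P'}e^{-\tau w}=\mathbb E_{Q'}e^{(1-\tau)w}$. Since $w$ is bounded and centered,

$$
I_S\asymp\tau^2\,\mathbb E_{P'}w^2\asymp(1-\tau)^2\,\mathbb E_{Q'}w^2 .
$$

Thus $\tau\asymp1-\tau$. Finally, $P'_o\gtrsim1$ gives $\mathbb E_{P'}w^2\asymp\mathbb E_{P'}(w-w_o)^2$. This proves (4).

**Step 3. Counting tables in a box.** Put $V=t^{-1/2}\prod_es_e$. Let $R$ be any of the four laws, and let $\nu$ satisfy $|\nu_e-tR_e|\lesssim s_e$. Put $D(n)=1+\max_e|n_e-\nu_e|/s_e$. For any fixed constant $K$,

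$$
R(n)\lesssim V^{-1}\pi_R(F)\,e^{-KD(n)}\qquad\text{if }n\ge\mathbf 1_F, \tag{5}
$$

$$
R(n)\asymp V^{-1}\prod_e\min\{1,tR_e\}^{n_e}\qquad\text{if }D(n)\le K. \tag{6}
$$

To see this, let $f_a$ be the Poisson mass function with mean $a$. Then $R(n)=\prod_ef_{tR_e}(n_e)/f_t(t)$. Stirling's formula gives (6) and $\max f_a\lesssim(1+a)^{-1/2}$. For (5), apply

$$
f_a(i)\,e^{u(i-a)}=f_{ae^u}(i)\,e^{a(e^u-1-u)}
$$

with $|u|$ a large constant times $(1+a)^{-1/2}$. On cells of $F$ with $a<1$, first use $f_a(i)\le af_a(i-1)$.

Call a cell *heavy* if $tP_e\ge M$, and *light* otherwise. Here $M$ is a large constant. In particular, $tR_e\ge1$ on heavy cells for all four laws, and $s_e\asymp1$ on light cells. Define

$$
\mathcal B=\Big\{\sum_{e\ne o\text{ heavy}}j_e(\mathbf 1_e-\mathbf 1_o):\ j_e\in\mathbb Z,\ 0\le j_e<s_e\Big\},\qquad
q(d)=\max_x\frac{\#\{j\in\mathcal B:|L(j)-x|\le d\}}{|\mathcal B|}.
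$$

Then $|\mathcal B|\asymp V$ and $q(id)\le i\,q(d)$ for positive integers $i$. The tables with $D\le i$ are covered by $O(i^m)$ translates of $\mathcal B$. Summing over $i$ gives

$$
\sum_nV^{-1}e^{-D(n)}\,\mathbf 1\{|L(n)-x|\le KD(n)d\}\lesssim q(d). \tag{7}
$$

Together with (5), this yields $\Lambda(d)\lesssim q(d)$. For the reverse bound, apply (6) on $y+\mathcal B$, where $y$ is the table with $y_e=\lfloor tP_e\rfloor$ for $e\ne o$. These vectors are tables. Indeed, if $\mathcal B\ne\{0\}$, then $t\ge M$, and their $o$-coordinates are at least $tP_o-O(\sqrt t)\ge0$. Therefore

$$
\Lambda(d)\asymp q(d). \tag{8}
$$

We need two facts about $W$. By (4), $|W|\lesssim\sqrt{1+J}$ on $\mathcal B$. If $J$ exceeds a large constant, some cell $e_*$ has $tP_{e_*}(w_{e_*}-w_o)^2\gtrsim J$. It has $tP_{e_*}\gtrsim J$ and is heavy. Pigeonhole gives the lower bound below, and varying $j_{e_*}$ alone gives the upper bound:

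$$
\max_x\ \#\{j\in\mathcal B:|W(j)-x|\le1\}\asymp V/\sqrt{1+J}. \tag{9}
$$

The second fact is a *centering move*. Consider tables that each lie coordinatewise within $O(s_e)$ of $tP'$ or of $tQ'$. By (4), they satisfy $|W|\lesssim\sqrt{1+J}$. Suppose their values of $W$ lie in an interval of bounded length. If $J$ is bounded, then already $W=O(1)$. Otherwise, add a common integer multiple of $\mathbf 1_{e_*}-\mathbf 1_o$, of size $O(s_{e_*})$, to make $W=O(1)$. Both affected coordinates have order $s_e^2\gtrsim J$. They remain nonnegative, and the estimate (6) is unchanged.

Now put $T=t\sum_e(\sqrt{P'_e}-\sqrt{Q'_e})^2$. A pair in Regime B is *far* if $T>T_0$, where $T_0$ is a large constant. All other pairs are *near*. By (2), near pairs have $T\lesssim1$ in both regimes.

**Step 4. Far pairs.** The constants in this step do not depend on $T_0$. Since $\ell'$ is bounded,

$$
T\asymp\sum_etP_e\ell_e'^2\asymp t\,\mathrm{KL}(P'\|Q')\asymp t\,\mathrm{KL}(Q'\|P').
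$$

Decompose $t(Q'-P')=\sum_ik_i\chi_{C_i}$ by Step 1. Pairing with $\ell'$ gives $T\asymp\sum_ik_i\gamma_{C_i}$. For each $e\in C_i$, we have $k_i\lesssim tP_e|\ell'_e|\le tP_e\gamma_{C_i}$. So some cycle has $\gamma_C^2\min_{e\in C}tP_e\gtrsim T$. Since $\gamma_C\lesssim1$, a large $T_0$ forces $p_C=d_C=1$ and $|C|\le2t$. Both certificates of this pair therefore equal $h$.

Under $P'$ and $Q'$, the variable $W$ is a sum of bounded independent terms with total variance of order $J$. By the Berry–Esseen theorem, each unit interval has probability $O((1+J)^{-1/2})$. Now (1) and (3) give

$$
\epsilon\le\sum_z\min\{P(z),Q(z)\}\le P(W\ge0)+Q(W<0)\lesssim h. \tag{10}
$$

For the lower bound, put $v=\sum_i\lfloor k_i\rfloor\chi_{C_i}$. Let $y$ be the table with $y_e=\lfloor tP'_e\rfloor$ for $e\ne o$. For $j\in\mathcal B$, set $n'=y+j$ and $n=n'+v$. These are tables in a common fiber, because $-v_e\le\lfloor tP'_e\rfloor$ and $t\ge T_0/2$ is large.

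They lie within $O(s_e)$ of $tP'$ and $tQ'$, respectively. They occupy only cells with $tP_e\gtrsim1$. Thus (6) gives $P'(n')\asymp Q'(n)\asymp1/V$.

By (9) and centering, we obtain $\gtrsim V/\sqrt{1+J}$ such pairs with $W=O(1)$. Since $\sum_es_e|\ell'_e|\lesssim1+\sqrt T$,

$$
L(n)=t\,\mathrm{KL}(Q'\|P')+O(1+\sqrt T)\ge1,\qquad
L(n')=-t\,\mathrm{KL}(P'\|Q')+O(1+\sqrt T)\le-1 .
$$

A minimum of sums is at least the sum of the minima. Each pair therefore contributes $\gtrsim e^{-J}/V$ to (1) at $x=0$. Hence $\epsilon\asymp h$.

**Step 5. Upper bound for near pairs.** Take $\nu=tP'$. Since $T\lesssim1$, estimates (5) and (6) apply to $P'$ and $Q'$ with the same $D$. Moreover, $|\ell'_e|\lesssim1/s_e$ at $o$ and on heavy cells. In Regime B this holds on every cell.

Thus $L-W=O(1)$ on $\mathcal B$, and (9) gives $q(1)\asymp(1+J)^{-1/2}$. Also $\sigma_C\gamma_C\lesssim1$, except possibly in Regime A when $C$ has a light cell. In that case $\sigma_C\asymp1$ and $q(1)\asymp1$. In all cases, using (8),

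$$
\sigma_C\min\{1,\gamma_C\}\asymp d_C,\qquad q(\sigma_C\gamma_C)\asymp q(d_C),\qquad h\,\psi(C)\asymp e^{-J}p_Cd_C\,q(d_C). \tag{11}
$$

Fix $x$. Call a table *close for $C$* if $|L(n)-x|\le KD(n)\sigma_C\gamma_C$, where $K$ is a large constant. Put

$$
\omega(n)=V^{-1}e^{-J-\kappa|W(n)|-D(n)} .
$$

Every close table with $n\ge\mathbf 1_F$ satisfies

$$
D(n)\bar P(n)\lesssim\pi_P(F)\,\omega(n),\qquad D(n)\bar Q(n)\lesssim\pi_Q(F)\,\omega(n). \tag{12}
$$

In Regime A this follows directly from (5). In Regime B we have $\langle\ell',n\rangle=O(D(n))$, so closeness gives $x=W(n)+O(D(n))$. By (3), both $\bar P(n)/P'(n)$ and $\bar Q(n)/Q'(n)$ are at most $e^{-J-\kappa|W(n)|+O(D(n))}$. Now apply (5) with a sufficiently large exponent.

Fix a fiber $z$. Split it into $z^+=\{L>x\}$ and $z^-=\{L\le x\}$. Define

$$
\Gamma(n,n')=\frac{\bar Q(n)\bar P(n')}{\bar Q(z)+\bar P(z)},\qquad
X_z(x)=\sum_{n\in z^+,\ n'\in z^-}\Gamma(n,n')\big(1-e^{L(n')-L(n)}\big).
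$$

On $z\times z$, the marginals of $\Gamma$ are at most $\bar Q$ and $\bar P$. Average the two entries of the minimum in (1), with weights proportional to $(\bar P+\bar Q)(z^-)$ and $(\bar P+\bar Q)(z^+)$. This gives

$$
\Delta_z(x)\le2\,\frac{\bar Q(z^+)\bar P(z^-)-\bar P(z^+)\bar Q(z^-)}{\bar Q(z)+\bar P(z)}=2X_z(x).
$$

Let $\Omega_C$ be the sum of $\omega$ over the tables of $z$ that are close for $C$. We claim that

$$
X_z(x)\lesssim\sum_Cp_Cd_C\,\Omega_C . \tag{13}
$$

For each pair in $z^+\times z^-$, decompose $n-n'$ by Step 1. Charge the pair to the term $k\chi_C$ with the largest contribution to $L(n)-L(n')$. Then $0<L(n)-L(n')\le mk\gamma_C$.

The four tables $n$, $n'$, $n-\chi_C$, and $n'+\chi_C$ lie in $z$. They dominate $\mathbf 1_{C^+}$, $\mathbf 1_{C^-}$, $\mathbf 1_{C^-}$, and $\mathbf 1_{C^+}$, respectively. Their values of $L$ are within $2mk\gamma_C$ of $x$. So any one of them that satisfies $k\lesssim\sigma_CD$ is close.

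Passing from $(n,n')$ to $(n-\chi_C,n'+\chi_C)$ moves one unit from the larger count to the smaller in each cell of $C$. This cannot increase $n_e!\,n'_e!$. Hence

$$
\Gamma(n,n')\le e^{\gamma_C}\,\Gamma(n-\chi_C,n'+\chi_C). \tag{14}
$$

Let $Z_C$ be the sum of $k\,\Gamma(n,n')$ over the pairs charged to $C$. We have $1-e^{-mk\gamma_C}\le mk\min\{1,\gamma_C\}$. By (11), it suffices to prove $Z_C\lesssim\sigma_Cp_C\Omega_C$.

*All cells of $C$ are heavy.* Here $p_C=1$. At a cell attaining $\sigma_C$,

$$
k\le|n_e-n'_e|\le2\sigma_C\max\{D(n),D(n')\}.
$$

The table with the larger $D$ is close. Sum $\Gamma$ over the other table and apply (12) with $F=\varnothing$.

*Some cell of $C$ is light.* Since $1+tP_e\asymp1+tQ_e$, we have $e^{\gamma_C}\asymp a_-b_+/(a_+b_-)$. If $e\in C^+$ is light, then $k\le n_e$. Therefore $k\lesssim D(n)$ and $k\lesssim D(n-\chi_C)$. Sum over the second table and apply (12), once directly and once after (14). This gives

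$$
Z_C\lesssim\min\{b_+,e^{\gamma_C}b_-\}\,\Omega_C\asymp\frac{a_-b_+}{\max\{a_+,a_-\}}\,\Omega_C .
$$

If $C^-$ has a light cell, summing over the first table gives in the same way

$$
Z_C\lesssim\min\{a_-,e^{\gamma_C}a_+\}\,\Omega_C\asymp\frac{a_-b_+}{\max\{b_+,b_-\}}\,\Omega_C .
$$

If both halves have light cells, the smaller bound is $p_C\Omega_C$. If only $C^+$ does, then $a_-=1$ and the first bound suffices. If only $C^-$ does, then $b_+=1$ and the second suffices. This proves (13).

The number of cycles is bounded in terms of $m$. Summing (13) over fibers and using (7) and (11) yields

$$
\epsilon\lesssim h\max_C\psi(C).
$$

We also record a bound that lets $x$ vary with $z$. Estimate (9) and the covering used for (7) give $\sum_n\omega(n)\lesssim h$. Thus (13) implies

$$
\sup_xX_z(x)\lesssim\max_Cp_Cd_C\sum_{n\in z}\omega(n),\qquad \sum_z\sup_xX_z(x)\lesssim h\max_Cp_Cd_C . \tag{15}
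$$

**Step 6. Lower bound for near pairs.** Fix a visible cycle $C$ of $G-S$ with $|C|\le2t$. Put $k=1$ if $C$ has a light cell, and $k=\lceil\sigma_C\rceil$ otherwise. Put $r=\min\{1,k\gamma_C\}/4\asymp d_C$.

For $e\ne o$, let $y_e=\lfloor tP'_e\rfloor$ on heavy cells and $y_e=0$ on light cells. Choose $y_o$ so that $y$ has total $t-k|C|/2$. For $j\in\mathcal B$, set

$$
n=y+j+k\mathbf 1_{C^+},\qquad n'=y+j+k\mathbf 1_{C^-}.
$$

If some cell other than $o$ is heavy, then $t\ge M$ and $(y+j)_o\ge tP'_o-O(\sqrt t)\ge0$. Otherwise $j=0$, $k=1$, and $y_o=t-|C|/2\ge0$. So $n$ and $n'$ are tables in a common fiber, with $D\lesssim1$.

Keep $\gtrsim Vq(d_C)$ of these pairs whose values $L(j)$ lie in one interval of length $r$. Their values of $W$ lie in an interval of bounded length, so the centering move applies. After centering, (3) and (6) give, coordinate by coordinate,

$$
\big(P(n),Q(n),P(n'),Q(n')\big)\asymp e^{-J}V^{-1}(a_+,b_+,a_-,b_-).
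$$

The intervals $[L(n')+r,\,L(n)-r]$ have length at least $2r$ and differ by shifts of at most $r$. Let $x$ be the point of their intersection nearest to zero. Then

$$
\min\{0,L(n)-1\}\le x\le\max\{0,L(n')+1\}.
$$

Consequently,

$$
\bar Q(n)-\bar P(n)\gtrsim\frac{r\,Q(n)}{1+e^{L(n')}}=\frac{r\,Q(n)P(n')}{P(n')+Q(n')},
$$

$$
\bar P(n')-\bar Q(n')\gtrsim\frac{r\,P(n')}{1+e^{-L(n)}}=\frac{r\,Q(n)P(n')}{P(n)+Q(n)}.
$$

Both quantities are $\gtrsim e^{-J}p_Cd_C/V$. Summing over the kept pairs in (1) gives

$$
\epsilon\gtrsim e^{-J}p_Cd_C\,q(d_C)\asymp h\,\psi(C).
$$

**Step 7. Parts 2–4.** Steps 4–6 prove $\epsilon\asymp h\max_C\psi(C)$ for either ordering of two laws. This is the first claim of Part 2. It also gives Part 4, since $h\asymp1$ in Regime A and $\psi$ does not depend on $S$.

For the second claim, put $\mathsf a=\sum_e\sqrt{P_eQ_e}$. The test that rejects when $L>0$ has total error at most $\mathsf a^t$. If $t_\star\ge2$, minimality gives $\mathsf a^{t_\star-1}>\min\{\alpha,1-\beta\}$. So Regime A holds for all $t\le t_\star$ with $\rho=\min\{\alpha,1-\beta\}^2$. At $t=1$, both sides of the formula vanish.

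The lower bound in Part 3 follows by restriction to pairs. For the upper bound, choose on each fiber $z$ a law $Q$ whose mass $Q(z)$ is at least half the supremum over the family. Reconstruct the table from $Q(\cdot\mid z)$.

Suppose the true law is $P$. At $x=\log(Q(z)/P(z))$, we have $\bar P(z)=\bar Q(z)\ge P(z)/3$ and

$$
X_z(x)=\tfrac12\bar Q(z)\,\|P(\cdot\mid z)-Q(\cdot\mid z)\|_{\rm TV}.
$$

The error contributed by $z$ is therefore at most $6X_z(x)$. It is also at most $2\min\{P(z),Q(z)\}$.

In Regime B, sum over the finitely many choices of $Q$. Use (15) for near pairs and (10) for far pairs. In Regime A, the weight $\omega=V^{-1}e^{-D}$ depends only on $P$. The first bound in (15) can then be summed even though $Q$ varies with $z$. Both cases give $\epsilon_{S,t}\lesssim\Phi_{S,t}$.

Covering an interval by shorter ones gives $\Lambda(d)\ge d\Lambda(1)/2$ for $d\le1$. Hence $\psi(C)\ge(p_Cd_C)^2/2$, and $\Phi_{S,t}^2\lesssim\Psi_{S,t}$ in Regime A.

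For a fixed finite family and large $t$, every visible cycle has $p_C=d_C=1$. Both certificates then equal $e^{-tI_*}/\sqrt{1+tI_*}$. The finitely many remaining $t$ with positive loss affect only the constants.

**Step 8. Part 5.** Given a fiber $z$, let $r_v$ be the margin at vertex $v$ after the stored counts are subtracted. Take the matrix with entries $P_e$ on $E\setminus S$ and zeros elsewhere. Repeat each row or column $v$ exactly $r_v$ times, and call the result $\mathsf M$. Expanding the permanent gives

$$
P(z)=t!\,\frac{\operatorname{per}\mathsf M}{\prod_vr_v!}\prod_{e\in S}\frac{P_e^{n_e}}{n_e!}.
$$

The permanent of a nonnegative matrix has a fully polynomial randomized approximation scheme (Jerrum, Sinclair, and Vigoda 2004). Let $\mu$ be the average of the fiber laws. We can sample from $\mu$, and we can approximate $Y_\theta=P_\theta(z)/\mu(z)\in[0,|\Theta|]$.

Linear programming duality gives

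$$
\Pi_{S,t}=\min_{u,v}\Big\{\alpha\|u\|_1+\mathbb E_\mu\Big[\sum_{\theta\in\Theta_1}v_\theta Y_\theta-\sum_{\theta\in\Theta_0}u_\theta Y_\theta\Big]_+\Big\}.
$$

Here $v$ is a probability vector and $u\ge0$. We may require $\|u\|_1\le1/\alpha$, since $u=0$ gives the value one.

The integrand lies in $[0,|\Theta|]$ and is $|\Theta|$-Lipschitz in the $\ell^1$ norm of $(u,v)$. A net for accuracy $\eta$ has logarithmic size $O(|\Theta|\log(|\Theta|/(\alpha\eta)))$. By Hoeffding's inequality, polynomially many samples approximate the expectation uniformly. Minimizing the sample version is a linear program. Thus we can estimate $\Pi_{S,t}$ within $\eta$.

Coarsening gives $K_S\ge t_\star$, so $K_S=t_\star$ exactly when $\Pi_{S,t_\star}\ge\beta$. In round $i\ge1$, use accuracy $2^{-i}$ and failure probability $2^{-i}\delta$. Stop when the estimate differs from $\beta$ by more than $2^{-i}$. If no round fails, the answer is correct and is reached once $2^{-i}<g/2$. ∎

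## 4. Certifying a Storage Set

**Cycle weights as a design rule.** Consider two laws at $t_\star$. The weights $\psi(C)$ are fixed before any counter is chosen. By (8), the concentration factor can be replaced by a count of integer points in a box. Part 4 then turns a loss tolerance into a list of cycles to hit. Up to a constant in the tolerance, no cheaper set achieves that loss.

**Transfer to the record count.** The transfer rule of Cao et al. accepts any upper bound on $\epsilon_{S,t_\star}$. For two laws, a constant multiple of $\Psi_{S,t_\star}$ is such a bound, and no valid bound has smaller order. When the transfer rule is inconclusive, Part 5 still decides preservation unless the stored power equals $\beta$ exactly.

## 5. Controlled Separations

The upper certificate of Cao et al. is

$$
U_{S,t}=\inf_F\,\sup_P\Big\{1-\Big(1-\sum_{e\in F}P_e\Big)^t\Big\},
$$

where $G-(S\cup F)$ must be a forest. For a fixed family, it tends to one whenever $G-S$ has a cycle.

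**The seven-edge witness.** In their example with the misaligned counter $N_{22}$, a visible four-cycle remains. The first row has mass $24/65$ under one law and $24/73$ under the other, so $I_S>0$. Part 3 gives $\epsilon_{S,t}\asymp t^{-1/2}e^{-tI_S}$ for all $t\ge2$, while $U_{S,t}\to1$.

**Equal contrast and unequal loss.** Take the full $2\times2$ table with $S=\varnothing$ and $t\ge2$. Let $P$ be uniform. For $y,f\in\{0,1\}$ and $0<\gamma\le t^{-1/2}$, let

$$
Q_{yf}\propto\exp\{(y+\xi f)/\sqrt t+\gamma yf\}.
$$

The only cycle has contrast $\gamma$ for every $\xi$.

**Corollary 1 (Arithmetic separation).** With absolute constants,

$$
\epsilon_{\varnothing,t}\asymp
\begin{cases}
t\gamma^2+\gamma,&\xi=1,\\
t\gamma^2+\gamma/\sqrt t,&\xi=\sqrt2 .
\end{cases}
$$

In both cases $U_{\varnothing,t}\ge1-(3/4)^t$.

*Proof.* Regime A holds with an absolute $\rho$. We have $p_C\asymp1$, $d_C\asymp\gamma\sqrt t$, and $\Lambda(1)\asymp1$. For bounded $t$, also $\Lambda(d_C)\asymp1$, and the claim follows.

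For large $t$, all cells are heavy and $o=11$. On $\mathcal B$,

$$
-L(j)=\frac{(j_{00}+j_{01})+\xi(j_{00}+j_{10})}{\sqrt t}+O(d_C).
$$

The fraction is bounded. It takes $O(\sqrt t)$ values when $\xi=1$ and $O(t)$ values when $\xi=\sqrt2$. Pigeonhole gives $q(d_C)\gtrsim d_C+t^{-1/2}$ and $q(d_C)\gtrsim d_C+t^{-1}$, respectively.

For the reverse bounds, fix $j_{00}$. When $\xi=1$, the values are spaced $t^{-1/2}$ apart, and each occurs $O(\sqrt t)$ times. When $\xi=\sqrt2$, they are distinct and spaced $\gtrsim1/t$ apart, because $|a+b\sqrt2|\,|a-b\sqrt2|\ge1$ for integers $(a,b)\ne(0,0)$. Both lower bounds are therefore tight. Part 2 and (8) give the stated orders.

Finally, every admissible $F$ contains a cell of null mass $1/4$. ∎

At $\gamma=t^{-2}$, the two losses have orders $t^{-2}$ and $t^{-5/2}$. The concentration factor therefore cannot be dropped from the formula.

## 6. Discussion and Limitations

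**Constants.** The constants in Parts 2–4 depend on the number of cells, and we have not computed them. These parts determine orders rather than numerical values. Part 5 has no such constants, but it is randomized and its running time is polynomial in $t_\star$ itself.

**Composite families.** For three or more laws, the uniform bounds can differ by the factor $\Lambda(d_C)/\Lambda(1)$. We close this gap for each fixed finite family, but not uniformly over families. Infinite families outside Regime A are covered only by Part 1.

**Counter search.** Part 4 identifies the cycles that must be hit. It does not give an efficient algorithm for hitting them at minimum cost.

## 7. Conclusion

For two laws, the loss from partial linkage is governed by one unstored cycle and one large-deviation factor. The cycle contributes through its availability, its likelihood-ratio amplitude, and the concentration of the full likelihood ratio. The same weights bound the loss for composite families and reduce approximate two-law storage to cycle hitting.
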